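# All-Pairs Max-Flow with the Flows: An Approximate Flow Oracle in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gomory-Hu tree stores the maximum flow value of every pair of vertices in an undirected graph, but it does not store the flows. We show that, up to an error $\epsilon$, the flows can also be stored in near-linear space and read locally. Given a graph with $n$ vertices, $m$ edges and polynomially bounded integer weights, our Monte Carlo algorithm builds a data structure of size $m\cdot\mathrm{poly}(\log n/\epsilon)$ in $m^{1+o(1)}\mathrm{poly}(1/\epsilon)$ time. The structure fixes a $(1-\epsilon)$-approximate maximum flow for every pair $s,t$. Given $s$, $t$ and an edge $e$, it returns the flow on $e$, up to $\epsilon$ times the weight of $e$, in $\mathrm{poly}(\log n/\epsilon)$ time. For unweighted graphs we also give an exact structure of size $O(m\log^2n)$, with polynomial preprocessing time. It sets up edge-by-edge access to a maximum flow in time near-linear in the flow's value.**

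***Index Terms*—All-pairs maximum flows, Gomory-Hu trees, Data structures, Splitting off**

## I. Introduction

Let $G=(V,E,w)$ be a connected undirected graph with $n$ vertices, $m$ edges, and positive integer weights bounded by a polynomial in $n$. Write $\lambda(s,t)$ for the value of a maximum $(s,t)$-flow. Gomory and Hu [GH61] showed that one tree encodes all these values, together with a minimum cut for each pair. Abboud, Li, Panigrahi and Saranurak [ALPS23] computed this tree in $m^{1+o(1)}$ time. Hence, after almost-linear preprocessing, any value $\lambda(s,t)$ can be returned in polylogarithmic time, and a minimum cut in polylogarithmic time per edge [AKT20].

In this line of work, "all-pairs max-flow" refers to the values of the flows. To send a flow, however, one must know how much each edge carries. This leads to our question.

> *After almost-linear preprocessing, can one read off, for any $s,t$ and any edge $e$, the flow on $e$ in a maximum $(s,t)$-flow?*

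The tree gives no direct help. Flows do not compose by addition: on a cycle, the sum of a maximum $(s,r)$-flow and a maximum $(r,t)$-flow loads some edges to twice their capacity. Moreover, even the $n-1$ flows for the edges of the tree have $\Theta(nm)$ entries in total. We show that the answer is nevertheless yes, up to an arbitrarily small error.

**Theorem I.1.** *For every $\epsilon\in(0,1/2)$, a Monte Carlo algorithm builds a data structure of $m\cdot\mathrm{poly}(\log n/\epsilon)$ words in $m^{1+o(1)}\mathrm{poly}(1/\epsilon)$ time, such that the following holds with high probability. For every pair $s\ne t$ there is a feasible $(s,t)$-flow $f_{st}$ of value at least $(1-\epsilon)\lambda(s,t)$, and every query $(s,t,e)$ returns in $\mathrm{poly}(\log n/\epsilon)$ time a number within $\epsilon\min\{w(e),\lambda(s,t)\}$ of $f_{st}(e)$.*

All queries for a pair refer to the same flow, and even the lightest edges are answered accurately relative to their own capacity. The returned numbers need not themselves satisfy conservation exactly. In unweighted graphs we can remove both errors, at the price of slower preprocessing and a setup step for each pair.

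**Theorem I.2.** *For an unweighted multigraph, one can build in randomized polynomial time a data structure of $O(m\log^2n)$ words such that the following holds with high probability. Given any $s\neq t$, it fixes an integral maximum $(s,t)$-flow in $\lambda(s,t)\,\mathrm{polylog}(n)$ time. It then returns the exact flow on any edge in $\mathrm{polylog}(n)$ time.*

Up to logarithmic factors, the setup costs as much as listing the edges of a minimum cut, however long the flow paths are.

### A. Related Work

The closest results are those of Conforti, Hassin and Ravi [CHR03] and Xu [Xu16]. They store explicit edge-disjoint paths for at least $n-1$ pairs and compose them by stable matching. This takes $\Omega(n^2)$ space even on a cycle, and a query processes entire flows. Di Battista, Tamassia and Vismara [DTV99] report up to three vertex-disjoint paths using linear space.

For a single source in an unweighted graph, a packing of arborescences encodes flows to all sinks [BFJ95]. Spanning arborescences can now be packed in almost-linear time [FSWZ26]. For all pairs in weighted graphs, compact oblivious routing [CR20] uses near-linear space but loses a polylogarithmic factor. Recent extensions of the Gomory-Hu tree, such as [BPP26], concern cuts. We know of no earlier near-linear-size structure with polylogarithmic-time access to $(1-\epsilon)$-approximate maximum flows for all pairs, even with unlimited preprocessing.

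## II. Technical Overview

*a) Notation.* Edges have reference orientations, and a flow is a vector in $\mathbb R^E$. Its *congestion* is $\max_e|f(e)|/w(e)$, and it is *feasible* if this is at most $1$. We write $\partial S$ for the set of edges leaving $S$ and $\delta(S)$ for their weight. The minimum value of a cut separating $A$ from $B$ is $\lambda(A,B)$, and $\lambda(U)=\min_{u\ne v\in U}\lambda(u,v)$. For a weighting $H$ of vertex pairs, $H[X]$ is the weight of the pairs inside $X$.

We may assume $\epsilon\ge1/n$, as otherwise all flows can be stored. The notation $\tilde O$ hides $\mathrm{poly}(\log n/\epsilon)$ factors, where $n$ always refers to the input graph. An algorithm is *fast* if it takes $\tilde O(m)$ time plus max-flow calls of total size $\tilde O(m)$. Such calls take almost-linear time [CKL+22], even deterministically [vdBCP+23].

A *multiflow* on a terminal set $U$ is a family of weighted paths that respects the edge weights, where each path joins two distinct terminals and has no terminal inside. It is *traced* if we have two things:

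- a *record* for each path, giving its weight and its two end edges;
- for each edge $e$, any required number $\tilde O(1)$ of independent samples. A sample is a path $P\ni e$, with its direction on $e$, with probability $\mathrm{weight}(P)/w(e)$, and is $\bot$ otherwise.

*b) Tools.* To *eliminate* a vertex $x$ of an Eulerian digraph, delete its loops and pair its entering arcs with its leaving arcs. Then replace each pair $(y,x),(x,z)$ by a new arc $(y,z)$, called their *parent*. The number of pairs is the *degree* of the elimination.

**Fact II.1** ([Fra89], [Jac88])**.** *Any vertex of an Eulerian digraph can be eliminated in polynomial time without changing the connectivity between any two remaining vertices.*

**Fact II.2** ([BHKP08])**.** *In a $c$-edge-connected Eulerian digraph with $m$ arcs, any proper subset of the vertices can be eliminated in $\tilde O(mc)$ time so that the result is $c$-edge-connected.*

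**Fact II.3** ([RST14])**.** *For some $\alpha=\mathrm{polylog}(n)$, a fast randomized algorithm finds a laminar family of* clusters *of depth at most $\alpha$, including $V$ and all singletons, with the following property. Every multicommodity demand that sends at most $\delta(C)$ across each cluster $C$ can be routed with congestion $\alpha$.*

When we need Fact II.3 on many small graphs, we apply it to their disjoint union, padded to size at least $n$. It then succeeds with high probability in $n$. We fix
$$\eta=\epsilon/(c_0\log n),\qquad \beta=\eta/\alpha^2,$$
for a large constant $c_0$.

### A. From All Pairs to Fans

We recurse on the Gomory-Hu tree. A flow between two vertices of a subtree $X$ may leave $X$ and return, and we cannot afford to store the outside routes separately for each subtree. Instead we recover them from a flow out of the contracted set $X$, split according to its first edge. We call such a split flow a *fan*.

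**Definition II.4.** For an integer $\lambda\ge1/\beta$, a set $U$ of at least two vertices is *$\lambda$-regular* if $\lambda(U)\ge\lambda$ and every $v\in U$ satisfies $\lambda(v,U\setminus v)=\delta(v)\le(1+\beta)\lambda$.

**Lemma II.5** (Fans)**.** *Given a $\lambda$-regular set $U$, a fast algorithm builds with high probability the following structure of size $\tilde O(m)$. Each edge has a distribution over* tokens*, from which $\tilde O(1)$ independent samples are supplied. For distinct $u,v\in U$, a token decodes in $\tilde O(1)$ time either to $\bot$ or to a sign $\sigma=\pm1$ and a label in $\partial u$. Define*
$$\hat g_a(e)=w(e)\,\mathbb E\big[\sigma\cdot\mathbf 1\{\text{label}=a\}\big]$$
*over a random token of $e$, with $\partial u$ oriented away from $u$. Then:*

1. *A token of $a\in\partial u$ decodes to $\bot$ or $(+1,a)$. The numbers $p_a=\hat g_a(a)$ sum to at least $(1-O(\eta))\lambda$.*
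2. *There are $(u,v)$-flows $g_a$ of value $p_a$ with $\sum_a|g_a(e)-\hat g_a(e)|=O(\eta)w(e)$ for every edge $e$.*

Section VI derives Theorem I.1 from this lemma. The lemma is proved in three parts.

### B. Part I: Replaying an Elimination

Suppose that the graph is Eulerian and $k$-edge-connected, and eliminate its vertices in advance. A query replays this elimination while keeping $u$ and $v$ alive, each subdividing $k$ arcs, as in Mader's pinching operation [Mad82]. The stored pairings ignore $u$ and $v$, so they may create a loop at one of them. We show that one local swap always repairs this. Only $O(k)$ arcs ever differ from the stored graph, and at the end the flow can be read off (Section III).

### C. Part II: Removing the Non-Terminals

Steiner tree packings, as used in [ALPS23], lose a constant factor. We need a multiflow that keeps a $1-O(\eta)$ fraction of the connectivity. Splitting off a single vertex takes almost-linear time [CHLP23], but we must remove all non-terminals together.

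We combine the tree exchange step of Probst Gutenberg and Yuan [PY26] with the observation of Held and Karp [HK70] that spanning tree constraints and exact degrees imply cut constraints. As in [She13], errors that can be routed with small congestion are harmless. We collect them in *virtual* edges, which queries ignore (Section IV).

### D. Part III: Handling the Weights

Replaying is fast when the connectivity is polylogarithmic. Sampling a skeleton [Kar99] achieves this, but says nothing about the light edges that were not sampled. Many skeletons are needed to cover those edges, and each would repeat the heavy part of the graph.

We therefore arrange the skeletons in a binary tree. A node divides its light edges between its children and eliminates every vertex that has no light edge. Each level then has near-linear size (Section V).

## III. Replaying an Elimination

A *schedule* starts with an Eulerian digraph and ends with a single vertex. Each step either eliminates a vertex or inserts an Eulerian set of arcs on the current vertices. Initial and inserted arcs are *base arcs*. Every arc stands for a trail of base arcs, and arcs present at the same time stand for arc-disjoint trails.

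**Lemma III.1** (Replay)**.** *Suppose that the first elimination of $u$ or $v$, and all later eliminations, have degree at least $k\geq1$. Then there are $2k$ arc-disjoint trails of base arcs, $k$ from $u$ to $v$ and $k$ from $v$ to $u$.*

*A deterministic procedure outputs them as lists of arcs of the schedule. It keeps at most $2k$* marked *arcs, and it marks an arc only when the arc is created. It spends $O(k)$ time when $u$ or $v$ is eliminated and at the end. It spends $O(h)$ time on any other elimination, where $h$ is the number of marked arcs at the eliminated vertex.*

*Proof.* Let $D$ be the current digraph, and let $Q$ contain those of $u,v$ that have been eliminated. We maintain a digraph $D^+$ on $V(D)\cup Q$ with three properties.

- It arises from $D$ by replacing each marked arc with a trail that has the same ends, at least one inner vertex, and all inner vertices in $Q$.
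- Each $q\in Q$ has out-degree exactly $k$ and no loop.
- Each arc of $D^+$ carries a list of schedule arcs forming a trail between its ends, and these trails share no base arc.

The first two properties bound the number of marked arcs by $2k$. Insertions preserve all three.

Consider the elimination of $x$. Join the trails at $x$ according to the stored pairing. Delete the unmarked loops at $x$, and splice the trail of each marked loop into any of the joined trails. Each visit to $x$ is now a *transition* $y\to x\to z$ with $y,z\neq x$.

Suppose that some transition is $q\to x\to q$ with $q\in Q$. We claim that another transition avoids $q$. Otherwise, every arc from $x$ to a vertex other than $q$ is preceded by its own arc $q\to x$. One arc $q\to x$ is not used in this way, so at most $k-1$ arcs of $D^+$ leave $\{q,x\}$. But $x$ has at least $k$ non-loop leaving arcs in $D$, and the trail of each leaves $\{q,x\}$. This proves the claim.

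Take a transition $y\to x\to z$ with $y,z\ne q$, and move the closed trail $q\to x\to q$ into it. The first visit shrinks to $q$, and the second becomes
$$y\to x\to q\to x\to z.$$
This changes neither the digraph $D^+$ nor the ends of any trail. It reduces the number of transitions of the form $q'\to x\to q'$ with $q'\in Q$. Repeat until none is left.

Now replace each transition by one arc, concatenating the two lists. If $x\in\{u,v\}$, keep $k$ of the transitions as they are and add $x$ to $Q$. All three properties hold again.

For the running time, we handle explicitly only the trails that contain a marked piece. They have $O(h)$ transitions, which we keep in lists according to which of $u,v$ they touch. Any other new arc supplies a transition avoiding both. There are $O(h)$ swaps, so the time is $O(h)$.

Let $o$ be the last vertex. If $o\in\{u,v\}$, the $2k$ arcs at the other query vertex are the required trails. Otherwise, suppose $D^+$ has $p$ arcs from $u$ to $v$. It then has $k-p$ arcs from $u$ to $o$ and $k-p$ from $o$ to $v$, which we join in pairs. The other direction is symmetric. ∎

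We store schedules in *blocks* of consecutive steps. For each arc that it consumes, a block records the time and the parent, if any. For each vertex that it eliminates, it records the time and the new arcs. A priority queue on the marked arcs lets the replay skip all steps with $h=0$. To *locate* a base arc, we follow its parents until we meet an arc in an output list. This identifies the trail containing it, if there is one.

## IV. Removing the Non-Terminals

**Lemma IV.1** (Embedding)**.** *Given a $\lambda$-regular set $U$, a fast algorithm finds with high probability a cyclic order on $U$ and a weighted graph $H$ on $U$ with $\tilde O(m)$ edges, each* real *or* virtual*, such that:*

1. *Every cut of $H$ has value at least $(1-O(\eta))\lambda$, and every degree is at most $(1+O(\eta))\lambda$.*
2. *The real edges are the paths of a traced multiflow in $G$.*
3. *The virtual edges, together with a demand of $\beta\lambda$ between every two consecutive terminals, can be routed in $G$ with congestion $O(\eta)$.*

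### A. Locking a Laminar Family

The next lemma is the divide-and-conquer algorithm of Ibaraki, Karzanov and Nagamochi [IKN98], with the records of [PY26]. We include a proof because we also need the samples.

**Lemma IV.2.** *Given a laminar family $\mathcal L$ on $U$, a fast algorithm finds a traced multiflow with $\tilde O(m)$ paths that has weight at least $\lambda(A,U\setminus A)$ across every $A\in\mathcal L$ and every singleton $A$.*

*Proof.* Represent $\mathcal L$ by a tree with leaf set $U$ and inner degree three, so that each set is one side of a tree edge. We meet the requirement for all tree edges. First output every edge between two terminals as a path, and delete it.

For $|U|=2$, take a maximum flow. For $U=\{t_1,t_2,t_3\}$, let $d_i=\lambda(t_i,U\setminus t_i)$. These numbers satisfy the triangle inequality. By the max-flow min-cut theorem, there are therefore feasible integral flows $f,g$ with net outflows $(d_1,\,d_3-d_1,\,-d_3)$ and $(d_1,\,-d_2,\,d_2-d_1)$. The flows $(f+g)/2$ and $(f-g)/2$ together load each edge by $\max\{|f|,|g|\}\le w$. Their absolute net outflows at $t_i$ sum to $d_i$. Make them acyclic and decompose them into paths, cutting at terminals.

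For $|U|\ge4$, choose a tree edge whose sides $A,B$ each have at least $|U|/3$ leaves, and find a minimum $(A,B)$-cut $X$. Recurse twice, contracting $X$ or its complement into a new terminal. Each new terminal is itself a minimum cut from the other terminals, so both multiflows saturate $\partial X$. Join their records along each edge of $\partial X$. This does not increase the total number of records. Contraction does not lower cut values, so all requirements are met.

The recursion has depth $O(\log n)$. Each level has size $O(m)$, since a non-terminal lies in only one instance and edges between terminals are deleted.

It remains to produce the samples. We decompose an acyclic flow with dynamic trees [ST83], always following the first unexhausted arc at each vertex. To sample from $e$, follow one copy of $e$ down the recursion. If it is deleted, it has its own record. Otherwise pick one of its $2w(e)$ half-units at random in the base instance, and return $\bot$ if that half-unit is unused.

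Rerun the decomposition with each arc divided into consecutive parallel arcs at the picked positions. The same half-unit paths are removed in the same order, so the moment at which a part is exhausted identifies the desired record. At each later join, move to a joined record with probability proportional to its weight. ∎

### B. The Virtual Edges

Apply Fact II.3. Take the smallest cluster containing $U$ as the root, and keep only its descendants that meet $U$. Every non-root cluster now has $\delta(C)\ge\lambda$. Order $U$ by depth-first search, so that each cluster is an interval.

*a) Equalizing degrees.* Let $b=\lceil\beta\lambda\rceil$ and $\Lambda=\lambda+3b$. Add a ring of new vertices $z_v$, for $v\in U$ in cyclic order, with edges of weight $3b$. Join $v$ to $z_v$ by a spoke of weight $\Lambda-\delta(v)\in[2b,3b]$. Call the result $G^+$.

Every terminal has degree $\Lambda$ in $G^+$, and $\lambda_{G^+}(U)=\Lambda$. Indeed, a cut with two terminals on each side gains at least $4b$. A cut isolating $v$ has value at least $\delta(v)$ in $G$ and gains at least the weight of the spoke of $v$. (When $|U|=2$, the two spokes are equal.)

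*b) Covering complicated cuts.* We choose *representatives* bottom-up. The *pool* of a singleton is its terminal. The pool of any other cluster consists of its children's representatives. A non-root cluster $C$ picks
$$r(C)=\min\{|\mathrm{pool}(C)|,\lceil\delta(C)/\lambda\rceil\}\geq 1$$
representatives from its pool. By induction, every multiflow in $G$ has weight at most $2\lambda r(C)$ across $C$. Paths through the ring add at most $6b$.

Let $B$ be the union of bounded-degree expanders, one on each pool. Every edge of $B$ across $C$ meets a representative of $C$, so $\delta_B(C)=O(\alpha\, r(C))$.

**Claim IV.3.** *For every $X\subseteq U$ there is a family $\mathcal F$ of non-root clusters such that $\mathbf 1_X=\mathrm{const}+\sum_{C\in\mathcal F}\pm\mathbf 1_C$ on $U$, and $\sum_{C\in\mathcal F}r(C)=O(\delta_B(X))$.*

*Proof.* Label each cluster by the majority value of $\mathbf 1_X$ on its pool. Let $\mathcal F$ contain the clusters whose label differs from their parent's. The identity follows by telescoping from the root. Each representative of $C\in\mathcal F$ is in the minority of the pool of $C$ or of its parent. Each minority element is charged at most twice per pool. By expansion, the minorities have total size $O(\delta_B(X))$. ∎

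### C. Matching a Multiflow to Spanning Trees

Fix $o\in U$ and let $U'=U\setminus o$. Call a multiflow $P$ in $G^+$ *full* if each terminal has degree $\Lambda$ in it. Let $P'$ be its demand graph restricted to $U'$ and scaled by $2/\Lambda$. Counting degrees gives
$$P'[X]=|X|-\delta_P(X)/\Lambda\qquad\text{for all }X\subseteq U'. \tag{1}$$
In particular, $P'$ has the same total weight $|U'|-1$ as a spanning tree of $U'$. If $P'$ were an average of spanning trees, (1) would make all its cuts in $P$ at least $\Lambda$. We make $P'$ agree approximately with such an average on the following *features*, indexed by non-root clusters:
$$\varphi_C(xy)=\frac{\mathbf 1_C(x)+\mathbf 1_C(y)}{r(C)},\qquad
\varphi_{C,C'}(xy)=\frac{(\mathbf 1_C(x)-\mathbf 1_C(y))(\mathbf 1_{C'}(x)-\mathbf 1_{C'}(y))}{r(C)\,r(C')}.$$

Let $\rho=\Theta(\log^2n)$, with a large enough constant. Call a tree on $U'$ *thin* if it has at most $\rho\, r(C)$ edges across each cluster $C$. For thin $T$ and full $P$, every feature satisfies
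$$|\langle\varphi,T-P'\rangle|=O(\rho). \tag{2}$$
For $\varphi_{C,C'}$, only edges across $C$ contribute, and they have weight $O(\rho\, r(C))$. For $\varphi_C$ we must also compare $T[X]$ with $P'[X]$, where $X=C\cap U'$. The first is within $1+\delta_T(X)$ of $|X|$. The second is within $O(r(C))$ of $|X|$, by (1).

Set $\theta=\eta\beta^2$.

**Lemma IV.4.** *Given lengths $\ell=\sum_\varphi y_\varphi\varphi$ with $\sum|y_\varphi|\le1$, a fast algorithm finds with high probability a thin tree $T$ and a full traced multiflow $P$ with $\ell(T)\le\ell(P')+3\theta$.*

*Proof.* Start with the path through $U'$ in cyclic order, and improve it in rounds. For a threshold $\tau$, call an edge *short* if its length is at most $\tau$, and *long* otherwise. The components of the short edges of the current tree $T$, over all $\tau$, form a laminar family. Apply Lemma IV.2 to this family in $G^+$, obtaining a full multiflow $P$.

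Sample each edge of $P'$ with probability $\min\{1,\zeta P'(e)\}$, where $\zeta=\Theta(\log n)$. Let $T^*$ be a minimum spanning tree of $T$ together with the sample.

Fix $\tau$, and let the short edges of $T$ have $p$ components. For a component $S$, let $2\sigma_S$ be the short $P'$-weight leaving it. Call $S$ *stuck* if no short sampled edge leaves it. This happens with probability at most
$$e^{-2\zeta\sigma_S}\le(1-\sigma_S)^++e^{-2\zeta}.$$
After scaling by $2/\Lambda$, each component has boundary at least $2$ in $P$, and the edges at $o$ have total weight $2$. Therefore
$$\sum_S(1-\sigma_S)^+\le P'(\text{long})+1.$$
The short edges of $T^*$ have at most $(p+\#\text{stuck})/2$ components. Since $T$ has $p-1$ long edges,
$$\mathbb E\,T^*(\text{long})\le\tfrac12T(\text{long})+\tfrac12P'(\text{long})+|U|e^{-2\zeta}.$$
All lengths lie in $[-2,2]$, and $T$, $T^*$ and $P'$ have equal total weight. Integrating over $\tau$ shows that
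$$Y=\ell(T^*)-\tfrac12\ell(T)-\tfrac12\ell(P')$$
has expectation at most $4|U|e^{-2\zeta}$.

With high probability the sample has $O(\zeta r(C))$ edges across every cluster. Such samples keep the tree thin for $O(\log n)$ rounds, and they give $|Y|=O(\rho)$ by (2). In all cases $|Y|\le4|U|$. Hence, with probability $\Omega(\theta/\rho)$, the sample obeys these bounds and $Y\le\theta$. Resample until this occurs.

Run $J=\lceil\log_2(4|U|/\theta)\rceil$ rounds, with multiflows $P_1,\dots,P_J$. Return the last tree and the convex combination $P=2^{-J}P_1+\sum_i2^{i-J-1}P_i$. Unrolling the inequalities $Y\le\theta$ gives $\ell(T)-\ell(P')\le2^{-J}\cdot4|U|+2\theta\le3\theta$. ∎

*Proof of Lemma IV.1.* Run multiplicative weights [AHK12] with experts $\pm\varphi$. In each iteration, $y_\varphi$ is the probability of $+\varphi$ minus that of $-\varphi$. Lemma IV.4 returns $T$ and $P$, and expert $\pm\varphi$ gains $\pm\langle\varphi,T-P'\rangle$.

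By (2), the average regret is at most $\theta$ after $O(\rho^2\log n/\theta^2)$ iterations. The averages $\bar T,\bar P$ then satisfy $|\langle\varphi,\bar T-\bar P'\rangle|\le4\theta$ for every feature. A pair lies in the support of $O(\alpha^2)$ features, and $y_\varphi=0$ until $\varphi$ is first touched. So this is a fast algorithm.

Let $\emptyset\ne X\subseteq U'$. Substitute Claim IV.3 into the identity
$$2\cdot\mathbf 1\{x,y\in X\}=\mathbf 1_X(x)+\mathbf 1_X(y)-(\mathbf 1_X(x)-\mathbf 1_X(y))^2 .$$
The constant term contributes nothing, as $\bar T-\bar P'$ has total weight zero. We get $|\bar T[X]-\bar P'[X]|=O(\theta\,\delta_B(X)^2)$. Since $\bar T[X]\le|X|-1$, equation (1) gives
$$\delta_{\bar P}(X)\ge\Lambda\big(1-O(\theta\,\delta_B(X)^2)\big).$$

Set $H=\bar P+\beta\lambda B$. If $\delta_B(X)\ge1/\beta$, the second term gives the cut value at least $\lambda$. Otherwise the first term gives it $(1-O(\eta))\lambda$. Every cut has a side avoiding $o$, so this covers all cuts. Degrees are at most $\Lambda+O(\alpha\beta\lambda)$.

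The virtual edges are those of $\beta\lambda B$ and the paths through the ring. All other paths lie in $G$. Together with the demand between consecutive terminals, the virtual edges send $O(\alpha\beta)\delta(C)$ across each cluster. Fact II.3 routes them with congestion $O(\alpha^2\beta)=O(\eta)$. ∎

## V. Fans from a Tree of Skeletons

We now prove Lemma II.5, starting from the graph $H$ of Lemma IV.1. Let $M$ be its number of edges, and set
$$L=\lceil\log_2 2M\rceil,\quad \xi=\eta/L,\quad \gamma=\Theta(\log n/\xi),\quad K=\lceil2\gamma L/\beta\rceil .$$
For $W\subseteq U$, let $O_W$ be the directed cycle through $W$ in cyclic order. Let $\mathrm{run}(X)$ be the number of its arcs leaving $X$.

**Lemma V.1.** *Let $Z$ be a weighted graph on $W$. Obtain $Z'$ by replacing its weights with independent $[0,1]$-valued variables of the same means. With high probability, every $X$ satisfies*
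$$|\delta_{Z'}(X)-\delta_Z(X)|\le\xi\,\delta_Z(X)+\gamma\,\mathrm{run}(X).$$

*Proof.* There are at most $|W|^{2j}$ subsets of $W$ with $\mathrm{run}(X)=j\ge1$. By the Chernoff bound, each fails with probability at most $2e^{-\xi\gamma j/3}$. ∎

*a) Construction.* Measure weights in units of $\lambda/K$. Split each edge of $H$ into unit edges and *light* edges of distinct weights among $2^{-1},\dots,2^{-L}$. Discard the remainders, which total at most one unit. A unit edge is represented by two opposite arcs, each standing for half of it.

A node of the tree has an Eulerian digraph $D$ and a set $Z$ of light edges. The root has all unit and light edges. Let $W$ be the set of endpoints of $Z$, or any one vertex if $Z=\emptyset$. The node does the following.

1. If $Z\neq\emptyset$, insert $\gamma$ virtual copies of $O_W$ into $D$.
2. Form $\tilde Z$ by turning each light edge into a unit edge with probability equal to its weight. Eliminate all vertices outside $W$ from $D+\tilde Z$, preserving its edge connectivity. Then remove $\tilde Z$, whose arcs are untouched.
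3. If $Z=\emptyset$, stop. Otherwise insert $2\gamma$ more virtual copies of $O_W$ and give a copy of $D$ to each of two children. Send each light edge to a random child with its weight doubled. An edge that reaches weight $1$ is inserted there as a unit edge.

The depth is at most $L$, and each root-to-leaf path is a schedule with one block per node.

*b) Connectivity.* Let $\delta^+_D(X)$ count the arcs leaving $X$. Suppose a node starts with $\delta^+_D(X)+\delta_Z(X)\ge\kappa$ for all nontrivial $X$. By Lemma V.1, the digraph in step 2 is $(1-\xi)\kappa$-connected. Let $D'$ be the result of that step, and let $Z'$ be the doubled edges sent to one child. Two more applications of the lemma give, for nontrivial $X\subset W$,
$$\delta^+_{D'}(X)+2\gamma\,\mathrm{run}(X)+\delta_{Z'}(X)\ \ge\ \tfrac{1-\xi}{1+\xi}\big(\delta^+_{D'}(X)+\delta_{\tilde Z}(X)\big)\ \ge\ (1-\xi)^3\kappa .$$
By induction, every elimination in the tree has degree at least some integer $k=(1-O(\eta))K$.

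*c) Size and time.* Consider the out-degree of a vertex plus its light weight. By Lemma V.1, each level multiplies this by at most $1+\xi$ and adds at most $4\gamma$. So it stays $O(K)$. Each light edge belongs to at most one node per level, and every vertex of a child is an endpoint of a light edge of its parent. Each level therefore has size $\tilde O(m)$.

We carry out step 2 in rounds, each applying Fact II.2 to a maximal independent set of the vertices outside $W$. Degrees are $O(K)$, so $O(K\log n)$ rounds suffice. An arc created in a round is not consumed in that round. Hence a replay, and locating a base arc, take $\tilde O(1)$ time.

*d) The flows.* Give the base arcs of a leaf at depth $d$ the weight $2^{-d}\lambda/(2K)$. Summed over the leaves, the arcs that come from a piece of $H$ have exactly the weight of that piece. The inserted cycles can be routed along the cyclic order with at most $3\gamma L\lambda/(2K)\le\beta\lambda$ between consecutive terminals. By Lemma IV.1, all virtual arcs together can thus be routed in $G$ with congestion $O(\eta)$. In particular, their weight at any terminal is $O(\eta)\lambda$.

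Fix $u,v$. Apply Lemma III.1 to every leaf, and reverse the trails from $v$ to $u$. This gives $(u,v)$-trails of total weight $k\lambda/K=(1-O(\eta))\lambda$.

*Keep* a trail if it contains exactly one base arc at $u$ and this arc is real. Its *label* is the edge of $G$ at $u$ on that arc's path. All base arcs at $u$ have total weight at most $(1+O(\eta))\lambda$, and each trail uses at least one. The trails not kept therefore have weight $O(\eta)\lambda$.

Let $g_a$ be the sum of the kept trails with label $a$. Here each real arc is expanded into its path, and each virtual arc into its share of the routing.

*e) The tokens.* To draw a token of $e$, sample a path through $e$ from the traced multiflow. Choose one of its pieces with probability proportional to weight, where a discarded remainder gives $\bot$. From the node at which this piece becomes a unit edge, descend by fair coins to a leaf. Finally choose one of the piece's two arcs. Each real base arc of each leaf whose path contains $e$ is chosen with probability equal to its weight divided by $w(e)$.

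To decode a token, replay its leaf for $u,v$. Locate the token's arc and the $O(K)$ base arcs at $u$. If the token's arc lies on a kept trail, return the direction in which it takes that trail through $e$, together with the trail's label. Otherwise return $\bot$.

Thus $\hat g_a$ is exactly the contribution of the real arcs to $g_a$. Each virtual arc lies on at most one trail, which proves item 2 of Lemma II.5. A path containing $a\in\partial u$ ends at $u$, so its arc can only be the first arc of a kept trail, whose label is then $a$. This proves item 1. ∎

## VI. From Fans to All Pairs

We now prove Theorem I.1. Multiply all weights by $\lceil4n/(\eta\beta)\rceil$. Choose $\tilde O(1)$ integer *scales*, so that every $\lambda(s,t)$ is within a factor $1+\eta$ above some scale $\lambda$. A query finds its scale from the Gomory-Hu tree. For each scale, cap all weights at $\lambda$. This preserves the property $\lambda(s,t)\ge\lambda$.

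### A. The Recursion

An instance $(G,\lambda)$ has *original* and *auxiliary* vertices. It serves the pairs of original vertices with connectivity at least $\lambda$. Compute its Gomory-Hu tree [ALPS23], using the deterministic version [AKL+25] so that small instances cannot fail. Let $c$ be a centroid with respect to the original vertices. Let $C$ be the set reachable from $c$ by tree edges of weight at least $\lambda$.

Each component $X_j$ of the tree minus $C$ contains at most half of the original vertices. It is attached to $C$ through a vertex $x_j\in X_j$ with
$$d_j:=\delta(X_j)=\lambda(x_j,c)<\lambda.$$
Every served pair lies within $C$ or within one $X_j$. We build four objects.

*a) Pairs in $C$.* If $|C|\ge2$, attach a pendant vertex to each vertex of $C$ by an edge of weight $\lambda$. The pendants form a $\lambda$-regular set, to which we apply Lemma II.5.

*b) Interior routes.* Contract $V\setminus X_j$ and apply Lemma IV.2 to $x_j$ and the contracted vertex. The resulting paths saturate $\partial X_j$. For $a\in\partial X_j$, let $h_a$ be the flow inside $X_j$ formed by the paths ending with $a$. It carries $w(a)$ from $x_j$ to the inner endpoint of $a$, and $\sum_a|h_a|\le w$.

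*c) Exterior routes.* Let $\hat G$ be $G$ with every $X_j$ contracted to a vertex $\hat x_j$. Divide the indices with $d_j\ge\eta\lambda$ into $\tilde O(1)$ buckets, each with $\mu\le d_j\le(1+\beta)\mu$ for an integer $\mu$. For a bucket, attach two pendants to $c$ by edges of weight $\mu$.

These pendants and the bucket's vertices $\hat x_j$ form a $\mu$-regular set. In particular, a cut isolating $\hat x_j$ either separates it from $c$ or cuts both pendant edges, so its value is at least $d_j$. Apply Lemma II.5. The pair consisting of $\hat x_j$ and the first pendant defines $(\hat x_j,c)$-flows $g_a$ of value $p_a$, for $a\in\partial X_j$.

Using a separate batch of tokens, compute estimates $\tilde p_a\in[0,w(a)]$ with $|\tilde p_a-p_a|\le\eta w(a)$. If $d_j<\eta\lambda$, set $g_a$, $\hat g_a$, $p_a$ and $\tilde p_a$ to zero.

*d) Children.* If $X_j$ has at least two original vertices, form $G_j$ from $G[X_j]$ by adding an auxiliary vertex $z$. Let $\pi_x$ be the sum of $\tilde p_a$ over the edges of $\partial X_j$ at $x$, and join $x$ to $z$ with weight $\lfloor\pi_x\rfloor$.

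Compared with contracting $V\setminus X_j$, this removes total weight $O(\eta)\lambda$. We can therefore recurse with an integer scale $(1-O(\eta))\lambda$ and still serve all the required pairs.

The depth is $O(\log n)$, so each instance has $O(\log n)$ auxiliary vertices. Instances on the same level have disjoint sets of original vertices. Each level thus has size $\tilde O(m)$, which gives the claimed space and preprocessing time.

### B. Answering a Query

Fix a served pair $s,t$. For each instance containing the pair, we define an $(s,t)$-flow $f$ and random variables $Y(e)\in[-1,1]$ such that
$$|f(e)-w(e)\,\mathbb EY(e)|\le\Delta\, w(e)\qquad\text{for every }e. \tag{3}$$
The flow then has congestion at most $1+\Delta$.

If $s,t\in C$, let $f$ be the sum of the fan between their pendants. Let $Y(e)$ be the sign of a decoded token of $e$, with $\bot$ counted as $0$. Then $\Delta=O(\eta)$, and $f$ has value at least $(1-O(\eta))\lambda$.

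Otherwise $s,t\in X_j$, and the child supplies $f'$, $Y'$ and $\Delta'$. For $a\in\partial X_j$ with inner endpoint $x$, put $\psi_a=f'(x\to z)/\pi_x$, or $\psi_a=0$ if the edge $xz$ is absent. Then $|\psi_a|\le1+\Delta'$, and conservation at $z$ gives $\sum_a\psi_a\tilde p_a=0$.

Split a maximum $(\hat x_j,c)$-flow in $\hat G$ by first edge. Add to $g_a$ the part that starts with $a$, multiplied by $(\tilde p_a-p_a)/w(a)$. The resulting flow $\tilde g_a$ has value $\tilde p_a$, and still $\sum_a|\tilde g_a-\hat g_a|=O(\eta)w$. Hence
$$\phi=\sum_a\psi_a\tilde g_a$$
is a circulation in $\hat G$. By Lemma II.5, on $a\in\partial X_j$ we have
$$\phi(a)=\psi_a\tilde p_a+\mathrm{err}_a,\qquad |\mathrm{err}_a|=O(\eta)(1+\Delta')w(a).$$
These errors sum to zero. Orienting each boundary outward, define
$$f=\begin{cases}\phi&\text{on the edges of }\hat G,\\[2pt] \sum_{a\in\partial X_i}\frac{\phi(a)}{w(a)}\,h_a&\text{inside }X_i,\ i\ne j,\\[2pt] f'+\sum_{a\in\partial X_j}\frac{\mathrm{err}_a}{w(a)}\,h_a&\text{inside }X_j.\end{cases}$$
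The interior routes deliver exactly the amounts missing at the boundary edges, and their net outflow at each $x_i$ is zero. So $f$ is an $(s,t)$-flow with the same value as $f'$.

The estimator follows the same three cases.

- For an edge of $\hat G$, decode a token to $(\sigma,a)$. Return $\sigma\,Y'(x\to z)\lfloor\pi_x\rfloor/\pi_x$, where $x$ is the inner endpoint of $a$.
- For an edge inside $X_i$ with $i\ne j$, sample an interior path through it. Return the estimator of that path's last edge, signed by the path's direction.
- For an edge inside $X_j$, return $Y'(e)$.

The outcome $\bot$, an absent edge, or an absent fan gives $0$. On an edge of $\hat G$, replacing $\tilde g_a$ by $\hat g_a$ changes $\phi$ by $O(\eta)(1+\Delta')w$. Replacing each $\psi_a$ by the mean of its estimator changes it by at most $\Delta'w$, because $\sum_a|\hat g_a|\le w$. The other two cases follow from $\sum_a|h_a|\le w$. Thus (3) holds with
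$$\Delta\le\Delta'+O(\eta)(1+\Delta').$$

The data structure draws each token or interior path from $O(\log n/\eta^2)$ stored samples. These are independent of everything that the estimator uses after the draw. By Hoeffding's inequality and a union bound over all pairs and edges, each such draw adds at most $\eta$ to $\Delta$.

At the top level we obtain $\Delta=O(\eta\log n)$ and a flow of value $(1-O(\eta\log n))\lambda(s,t)$. Set $f_{st}=f/(1+\Delta)$, which is feasible. One evaluation of $Y(e)$ decodes at most one token per level and takes $\tilde O(1)$ time.

A query returns the capped weight of $e$ times the average of $O(\log n/\eta^2)$ evaluations. We fix the random strings for these evaluations during preprocessing. By another union bound, every average is within $\eta$ of its mean. The capped weight is at most $\min\{w(e),\lambda(s,t)\}$, so undoing the initial scaling proves Theorem I.1. ∎

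## VII. Exact Flows in Unweighted Graphs

For exact flows, vertices of low connectivity must be eliminated first. For a fast replay, the order should be random, as in [KS16]. The next lemma reconciles these requirements.

**Lemma VII.1** (Exchange)**.** *If eliminating $x$ and then $y$ has degrees at least $k$, then the same digraph can be obtained by eliminating $y$ and then $x$, again with degrees at least $k$.*

*Proof.* Let $N$ arcs leave $\{x,y\}$. Each arc leaving $y$ at its elimination contains a distinct one of them, so $N\ge k$. The resulting digraph has $N$ new arcs. They come from trails whose inner vertices are $x$, $y$, $xy$, $yx$ or $xyx$. Shorten each $xyx$ to $x$.

The arcs between $x$ and $y$ that lie on no trail form some number $p$ of two-cycles. If $N_x$ trails visit $x$, then $N_x+p\ge k$, since this is the degree of the original elimination of $x$. Insert one two-cycle into as many trails avoiding $x$ as possible. Now $\min\{N,N_x+p\}\ge k$ trails visit $x$.

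Eliminate $y$ and then $x$ along these trails, letting the unused two-cycles become loops. The ends of the trails are unchanged, and $x$ has degree at least $k$. Eliminating $y$ earlier cannot lower its degree. ∎

*Proof of Theorem I.2.* Replace each edge by two opposite arcs. Any $\lambda(s,t)$ arc-disjoint trails from $s$ to $t$ give an integral maximum flow, after opposite arcs are cancelled.

An instance is an Eulerian digraph $D$ on a set $S$ that has the same connectivities within $S$ as the input. Let $c$ be a centroid of the Gomory-Hu tree of its underlying graph. Divide the components of the tree minus $c$ into two groups of at most $2|S|/3$ vertices. For each group with at least two vertices, create a block that eliminates all other vertices in random order by Fact II.1, and recurse.

Next sort $S\setminus c$ as $v_1,\dots,v_p$ by nondecreasing $\lambda(v_i,c)$. Eliminate the vertices in this order by Fact II.1, obtaining $D=D_0,D_1,\dots,D_p$. The elimination of $v_i$ has degree at least $\lambda(v_i,c)$.

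For each interval $[i,j]$ of a balanced binary tree on $[1,p]$, create a block that turns $D_{i-1}$ into $D_j$. Repeatedly choose a random remaining vertex of the interval, move it to the front by Lemma VII.1, and eliminate it. All degrees in this block are at least $\lambda(v_i,c)$.

A block's size is proportional to the total degree of its vertices, and degrees never increase. Each vertex appears in $O(\log^2n)$ blocks, which gives the space bound.

A query descends until $s$ and $t$ are not in a common group. Then $c$ lies on their tree path. Let $v_i$ be the earlier of the two, counting $c$ as last, so that $k:=\lambda(s,t)=\lambda(v_i,c)$. Concatenate the blocks of the descent, $O(\log n)$ blocks covering $[1,i-1]$, and $O(\log n)$ blocks covering $[i,p]$. Lemma III.1 applies to this schedule.

When $j$ vertices remain in a block, the next one is uniformly random given the past. It meets at most $2k$ marked arcs, and at most $4k/j$ in expectation. By the Chernoff bound for adapted variables, the total over $O(\log n)$ blocks is $O(k\log^2n)$ with high probability. The same argument shows that each base arc has $O(\log^2n)$ ancestors. A union bound over all pairs and arcs gives the setup and query times. ∎

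## VIII. Future Work

The main remaining question is exactness. We do not know whether near-linear space allows polylogarithmic-time access to exact maximum flows, even in unweighted graphs. An intermediate goal for weighted graphs is an approximate oracle whose answers satisfy conservation exactly.

A second question concerns space. A Gomory-Hu tree has only $O(n)$ words. If a query supplies the endpoints and weight of its edge, can Theorem I.1 be achieved with $n\cdot\mathrm{poly}(\log n/\epsilon)$ words?

Finally, our polylogarithmic factors are large and our construction is randomized. A simpler or deterministic construction would be valuable.
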